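# Sharp thresholds for identifying causal peer effects using instrumental variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables recover population direct and spillover effects in dyads when no unmeasured confounder modifies both the effect and the strength of the instrument. We determine what they recover without this restriction, in groups of any size. The confounder is arbitrary, except that it may change instrument strength by at most a factor $\Gamma$. We compute the exact worst-case width of the identified set for every mean potential outcome and show that it has a phase transition in large groups. When a fraction $\alpha$ of the group is treated, the width vanishes exponentially if $\max(\alpha,1-\alpha)$ is below a threshold, and tends to the full outcome range if it is above. The threshold is $2/(1+\Gamma)$ under stratified interference and $1/\sqrt\Gamma$ under exchangeable take-up, and we give both exponents in closed form. With neither structure, the width always tends to the full range. We also determine when polynomially many groups suffice for estimation and when exponentially many are needed. The threshold $2/(1+\Gamma)$ carries over to a single network with arbitrary latent homophily.

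## 1 Introduction

Whether a person's outcome responds to the treatments of their peers is a basic question in the social and health sciences (Manski, 1993; Hudgens and Halloran, 2008). It is hard to answer because people choose peers who resemble them and share environments with them. Neither source of confounding is usually measured (Shalizi and Thomas, 2011).

One line of work addresses the problem through proxies of the confounder. Egami and Tchetgen Tchetgen (2024) use pairs of negative controls. The members' treatments could themselves serve as proxies, but D'Amour (2019) shows that many treatments alone do not give identification. Miao et al. (2023) restore it under completeness conditions and an identifiable treatment–confounder model.

A second line uses instrumental variables (IVs). Most of it concerns compliers or other subpopulations (Kang and Imbens, 2016; Imai et al., 2021; Vazquez-Bare, 2023). Acerenza et al. (2025) and Nibbering and Oosterveen (2025) derive bounds, and Wu (2025) identifies marginal effects from continuous IVs. DiTraglia et al. (2023) use the share of compliers in a large group as a control variable, under one-sided noncompliance and a random coefficient model. Luo et al. (2025) reach population effects nonparametrically, with one binary IV for each member of a dyad. Following Wang and Tchetgen Tchetgen (2018), they assume that the effect and the first stage are uncorrelated across unmeasured strata, and they pose the extension beyond dyads as an open problem.

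This paper removes both the covariance restriction and the restriction to dyads. We assume instead that instrument strength is positive and varies by at most a factor $\Gamma$, and we ask how well the observed law determines population effects. Table 1 gives the answer for large groups. The thresholds depend on the heterogeneity of the instruments and not on their absolute strength. At half saturation, less than threefold heterogeneity leaves no ambiguity in the limit under stratified interference. The same holds for less than fourfold heterogeneity under exchangeable take-up. Neither result needs a completeness condition or a bound on the dimension of the confounder.

**Table 1.** Worst-case width of the identified set in large groups, for an outcome in $[0,1]$, saturation $\alpha$ and $a=\max(\alpha,1-\alpha)$.

| Structure | Width tends to 0 | Width tends to 1 |
|---|---|---|
| None | never | always |
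| Stratified interference | $a<2/(1+\Gamma)$ | $a>2/(1+\Gamma)$ |
| Exchangeable take-up | $a<1/\sqrt\Gamma$ | $a>1/\sqrt\Gamma$ |

Several of our tools are known. The duality between linear estimators and least favourable pairs is classical (Donoho and Liu, 1991). Bounds that shrink with cluster size, some built from polynomial approximation, appear in Chernozhukov et al. (2013), Davezies et al. (2021) and Lee and Weidner (2021). The square-root phenomenon for incomplete polynomials is due to Lorentz (1977), Saff and Varga (1978) and von Golitschek (1980). To our knowledge, the exact reduction of the causal problem to incomplete polynomials and the resulting thresholds are new.

Section 2 sets up the model, Section 3 gives the identification results, and Section 4 treats estimation. Section 5 considers a single network and Section 6 concludes. All proofs are in the Supplementary Material.

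## 2 Framework and notation

We observe $n$ independent and identically distributed groups, each with $m\ge2$ members. Member $j$ has a binary IV $Z_j$ and a binary treatment $D_j$. Write $Z$ and $D$ for the corresponding vectors, and $|d|=\sum_jd_j$. The outcome $Y\in[0,1]$ may belong to one member, to the whole group, or to an ego whose peers are the members. Its potential values are $Y(d)\in[0,1]$ for $d\in\{0,1\}^m$, and $Y=Y(D)$. This notation imposes the exclusion restriction. The unmeasured confounder $U$ takes values in an arbitrary space. Baseline covariates are conditioned on and suppressed.

**Assumption 1 (Instrumental variables).**

(a) $Z\perp U$, and $\pi(z)=\mathrm{pr}(Z=z)>0$ for all $z$.

(b) Given $(Z,U)$, the $D_j$ are independent, with $\mathrm{pr}(D_j=1\mid Z,U)=p_j(Z_j,U)$.

(c) $Y(d)\perp(Z,D)\mid U$ for all $d$.

These are the $m$-member versions of the independence, no instrument spillover and latent ignorability conditions of Luo et al. (2025). The next assumption takes the place of their condition on common effect modifiers.

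**Assumption 2 (Bounded heterogeneity).** For given constants $0<\underline\delta<\bar\delta\le1$, every strength $\delta_j(U)=p_j(1,U)-p_j(0,U)$ lies in $[\underline\delta,\bar\delta]$.

We call $\Gamma=\bar\delta/\underline\delta$ the heterogeneity ratio and treat it as a sensitivity parameter. The sign restriction is stochastic monotonicity (Small et al., 2017). Baseline take-up $p_j(0,U)$ and all causal effects may depend on $U$ in any way.

Let $\mathcal M_0$ be the set of laws satisfying Assumptions 1 and 2. We study two submodels.

- **Stratified interference, $\mathcal M_{\rm str}$.** The mean $E\{Y(d)\mid U\}$ depends on $d$ only through $|d|$ (Hudgens and Halloran, 2008). Members may have their own confounders, dependent in any way.
- **Exchangeable take-up, $\mathcal M_{\rm exc}$.** The function $p_j$ does not depend on $j$. The outcome may depend on the whole vector $d$ in any way.

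The second model covers contextual confounding among interchangeable members. It also covers homophily when an ego's peers are drawn independently from a distribution indexed by the ego's traits $U$, and their own traits affect the ego only through their treatments.

Our estimands are $\theta(d)=E\{Y(d)\}$. Population direct, spillover and interaction effects are contrasts of these. For $\bullet\in\{0,\mathrm{str},\mathrm{exc}\}$, let $W_\bullet(d)$ be the supremum of the difference in $\theta(d)$ between two laws in $\mathcal M_\bullet$ that give the same distribution to $(Z,D,Y)$. This is the worst-case width of the sharp identified set.

## 3 Identification

### 3.1 Exact widths for every group size

Fix $k=|d|$ and put $\kappa=\max(k,m-k)$. Let $\mathcal I(\kappa,m)$ be the real span of $x^\kappa,\dots,x^m$, a space of incomplete polynomials. For $g=\sum_ig_ix^i$ in this space, define

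$$
g^*(x_1,\dots,x_m)=\sum_{i=\kappa}^m g_i\binom mi^{-1}\sum_{|S|=i}\ \prod_{j\in S}x_j,
\qquad
q_g=\sum_{i=\kappa}^m g_i\binom mi^{-1}\sum_{|S|=i}q_S,
$$

where $S$ ranges over sets of members and

$$
q_S=\frac{\mathbb I(|D|=k)}{2^{m-|S|}\,\bar\delta^{|S|}\,\pi(Z)}\binom{|S|}{\sum_{j\in S}D_j}^{-1}\prod_{j\in S}(2Z_j-1)(2D_j-1).
$$

Note that $g^*(x,\dots,x)=g(x)$. Write $\xi_j=\delta_j(U)/\bar\delta$ and $\xi=(\xi_1,\dots,\xi_m)$.

**Proposition 1.** *Let $g\in\mathcal I(\kappa,m)$. Under Assumption 1, $E(q_g\mid U)=g^*(\xi)$. Moreover,*

$$
E[g^*(\xi)\{Y(d)-\tfrac12\}]=
\begin{cases}
E\{q_g\,(Y-\tfrac12)\}&\text{in }\mathcal M_{\rm str},\\[2pt]
\binom mkE\{q_g\,\mathbb I(D=d)(Y-\tfrac12)\}&\text{in }\mathcal M_{\rm exc}.
\end{cases}
$$

When $S$ is the whole group, $q_S$ is a product weight of the kind used by Michael et al. (2024) for time-varying treatments. The proper subsets supply the additional information. In $\mathcal M_{\rm exc}$, for example, the data reveal $E\{\xi_1^iY(d)\}$ for every $i$ from $\kappa$ to $m$, while the target is the term $i=0$. The errors of the best extrapolations to that term are

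$$
\begin{aligned}
A_{\rm exc}(\kappa,m)&=\min_{g\in\mathcal I(\kappa,m)}\ \max_{x\in[1/\Gamma,1]}|1-g(x)|,\\
A_{\rm str}(\kappa,m)&=\min_{g\in\mathcal I(\kappa,m)}\ \max_{x\in[1/\Gamma,1]^m}|1-g^*(x)|.
\end{aligned}
\tag{1}
$$

In the worst case, no other feature of the observed law helps.

**Theorem 1.** *For every $m$ and $d$,*

$$
W_0(d)=\frac{\Gamma^m-1}{\Gamma^m+1},\qquad W_{\rm str}(d)=A_{\rm str}(\kappa,m),\qquad W_{\rm exc}(d)=A_{\rm exc}(\kappa,m).
$$

*Furthermore, with $Q$ ranging over real polynomials,*

$$
A_{\rm str}(\kappa,m)=\min_{\deg Q\le m-\kappa}\ \max_{i=0,\dots,m}|1-\Gamma^{-i}Q(i)|.
\tag{2}
$$

For a dyad with $d=(1,0)$, the three widths are

$$
\frac{\Gamma^2-1}{\Gamma^2+1},\qquad\frac{(\Gamma-1)^2}{(\Gamma+1)^2},\qquad\frac{(\Gamma-1)^2}{\Gamma^2+6\Gamma+1}.
$$

At $\Gamma=2$ they equal $3/5$, $1/9$ and $1/17$. In $\mathcal M_0$, any fixed departure from constant strength becomes fatal as the group grows. The two submodels behave differently.

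### 3.2 Sharp thresholds

Define

$$
a_{\rm str}=\frac2{1+\Gamma},\qquad a_{\rm exc}=\frac1{\sqrt\Gamma},\qquad
\phi_{a,s}(t)=\operatorname{artanh}t-a\operatorname{artanh}(t/s).
$$

The two thresholds are $\underline\delta$ divided by, respectively, the arithmetic and the geometric mean of $\underline\delta$ and $\bar\delta$. The following is our main result.

**Theorem 2.** *Let $m\to\infty$ and $|d|/m\to\alpha\in[0,1]$, and put $a=\max(\alpha,1-\alpha)$. Let $\bullet\in\{\mathrm{str},\mathrm{exc}\}$.*

*(a) If $a<a_\bullet$, then $m^{-1}\log W_\bullet(d)\to-\gamma_\bullet<0$. With $s=\Gamma^{-1/2}$, $b=1-a$ and $h=(\Gamma-1)/(\Gamma+1)$, the exponents are*

$$
\gamma_{\rm exc}=2\phi_{a,s}\left(\sqrt{\frac{s^2-as}{1-as}}\right),\qquad
\gamma_{\rm str}=-\phi_{b,b}\left(\sqrt{\frac{b^2-h^2}{1-h^2}}\right).
$$

*(b) If $a>a_\bullet$, then $W_\bullet(d)\ge1-e^{-cm}$ for some $c>0$ and all large $m$.*

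The same dichotomy holds jointly over treatment vectors, and therefore for causal contrasts.

**Corollary 1.** *Let $\bullet\in\{\mathrm{str},\mathrm{exc}\}$ and $0<\epsilon<1-a_\bullet$. There is $c>0$ such that the following hold for all large $m$.*

*(a) The observed law determines, to within $e^{-cm}$, every $\theta(d)$ with $1-a_\bullet+\epsilon\le|d|/m\le a_\bullet-\epsilon$.*

*(b) There is one observed law compatible with every assignment of values in $[e^{-cm},1-e^{-cm}]$ to the $\theta(d)$ with $|d|/m\ge a_\bullet+\epsilon$. In $\mathcal M_{\rm str}$ the assigned values must depend only on $|d|$. The same holds for the range $|d|/m\le1-a_\bullet-\epsilon$.*

Thus exchangeable take-up gives all direct, spillover and interaction effects inside the window $(1-\Gamma^{-1/2},\Gamma^{-1/2})$, up to exponentially small error. This holds however strongly the effects are correlated with instrument strength.

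### 3.3 The identified set of a given population

Theorem 2 concerns the least favourable population. Under one-sided noncompliance we can also find the limiting identified set of a given population, with no lower bound on instrument strength.

**Theorem 3.** *Take $\underline\delta=0$ in $\mathcal M_{\rm exc}$, and let $|d|/m\to\alpha\in(0,1)$. Suppose that, under the true law for each $m$:*

*(a) $p_j(0,U)=0$, and the common strength $\delta(U)$ has a density that does not depend on $m$ and is positive almost everywhere on $[0,\bar\delta]$;*

*(b) the potential outcomes are binary, and $\eta\le E\{Y(d)\mid U\}\le1-\eta$ for a fixed $\eta>0$.*

*Put $L_m=E[Y(d)\,\mathbb I\{\delta(U)>\alpha^2\bar\delta\}]$. Then the endpoints of the sharp identified set for $\theta(d)$ are*

$$
L_m+o(1)\qquad\text{and}\qquad L_m+\mathrm{pr}\{\delta(U)\le\alpha^2\bar\delta\}+o(1).
$$

Take $\bar\delta=1$, so that strength is unrestricted. Encouraging everyone in a context treats about a fraction $\delta(U)$ of its members. One might therefore expect to learn about saturation $\alpha$ only in contexts with $\delta(U)>\alpha$. In fact the instruments identify the contribution of all contexts with $\delta(U)>\alpha^2$, and in the limit they say nothing about the others.

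## 4 Estimation

We estimate $\bar\theta_k=\binom mk^{-1}\sum_{|d|=k}\theta(d)$, the mean outcome when $k$ randomly chosen members are treated. For a weight $q=q(Z,D)$, put

$$
\hat\theta(q)=\tfrac12+\mathbb P_n\{q\,(Y-\tfrac12)\},
$$

where $\mathbb P_n$ averages over groups. If $g$ attains the relevant minimum in (1), then $\hat\theta(q_g)$ has bias at most $W_\bullet/2$, where $W_\bullet=A_\bullet(\kappa,m)$. For fixed $m$, a Wald interval widened by $W_\bullet/2$ on each side is therefore asymptotically valid.

A much smaller weight is available when the instruments are strong. Draw $|Z|$ uniformly from $\{0,\dots,m\}$ and encourage a uniformly random set of that size. Let $\bar D_1$ be the treated fraction among encouraged members, equal to 1 if there are none. Let $\bar D_0$ be the treated fraction among the other members, equal to 0 if there are none. Define

$$
q^\circ=(m+1)\,\mathbb I(|D|=k)\,(\bar D_1-\bar D_0),
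$$

which weights each group by its own first stage.

Let $R_\bullet$ be the minimax mean squared error for $\bar\theta_k$ over $\mathcal M_\bullet$, where the analyst chooses both the design $\pi$ and the estimator. The constant estimator $1/2$ shows that $R_\bullet\le1/4$.

**Theorem 4.** *Let $\bullet\in\{\mathrm{str},\mathrm{exc}\}$. There is a constant $K=K(\underline\delta,\bar\delta)$ such that, for all $m$, $k$ and $n$,*

$$
W_\bullet^2/4\le R_\bullet\le W_\bullet^2/4+K^m/n.
\tag{3}
$$

*Now let $m\to\infty$, $k/m\to\alpha$ and $a=\max(\alpha,1-\alpha)$. For some constants $c,C>0$ and all large $m$:*

*(a) If $a<\underline\delta$, then $c\min(1,m/n)\le R_\bullet\le Cm/n+e^{-cm}$, and $\hat\theta(q^\circ)$ attains the upper bound.*

*(b) If $\underline\delta<a<a_\bullet$, then $R_\bullet\to1/4$ when $n\le e^{cm}$, while $R_\bullet\le e^{-cm}$ when $n\ge e^{Cm}$.*

*(c) If $a>a_\bullet$, then $R_\bullet\to1/4$ however fast $n$ grows.*

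We always have $\underline\delta<a_\bullet$. Heterogeneity decides whether an effect can be learned, and absolute strength decides whether it can be learned from polynomially many groups. The exponential lower bound in (b) holds even for an analyst who observes $U$, because saturation $\alpha$ may almost never occur.

## 5 Extension to a single network

Consider $n$ units joined by an observed $m$-regular graph, and let $N_i$ be the set of neighbours of unit $i$. Now $U$ contains the graph and all latent traits, with an arbitrary joint law. Ties may thus form through homophily of any kind.

The $Z_j$ are independent fair coins, independent of $U$, and Assumptions 1(b) and 2 hold for the $n$ units. Outcomes take the form $Y_i=y_i(D_i,\sum_{j\in N_i}D_j,U)\in[0,1]$ for unknown functions $y_i$. The target is

$$
\vartheta_k=\frac1n\sum_{i=1}^nE\{y_i(D_i,k,U)\mid U\},
$$

the mean outcome with $k$ treated peers and own treatment left at its natural value. Contrasts in $k$ are population spillover effects.

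**Theorem 5.** *Let $m\to\infty$, $m=o(\log n)$ and $k/m\to\alpha$, and put $a=\max(\alpha,1-\alpha)$.*

*(a) If $a<2/(1+\Gamma)$ and $g$ attains $A_{\rm str}(\kappa,m)$, then*

$$
\hat\vartheta_k=\frac12+\frac1n\sum_{i=1}^nq_g(Z_{N_i},D_{N_i})\,(Y_i-\tfrac12)
$$

*satisfies $E(\hat\vartheta_k-\vartheta_k)^2\to0$, uniformly over all such graphs and laws.*

*(b) If $a>2/(1+\Gamma)$ and $2m$ divides $n$, no estimator has this property.*

## 6 Conclusion

Population peer effects can be recovered from binary instruments in the presence of unmeasured common effect modifiers. In large groups this is possible on an explicit window of saturations determined by the heterogeneity ratio. Outside that window, the data can be compatible with essentially any effect.

Three questions remain open. We have not treated saturations exactly at a threshold. The constants $c$ and $C$ in Theorem 4(b) do not match. Finally, Assumption 1(b) excludes peer effects on take-up, and we do not know how the thresholds change when such effects are allowed.

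## References

Acerenza, S., Martinez-Iriarte, J., Sánchez-Becerra, A. and Spini, P. E. (2025). Sharp bounds for within-household encouragement designs with interference. arXiv:2503.14314.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81, 535–580.

D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. arXiv:1902.10286.

Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

DiTraglia, F. J., García-Jimeno, C., O'Keeffe-O'Donovan, R. and Sánchez-Becerra, A. (2023). Identifying causal effects in experiments with spillovers and non-compliance. *J. Econometrics* 235, 1589–1624.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

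Egami, N. and Tchetgen Tchetgen, E. J. (2024). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. *J. R. Stat. Soc. B* 86, 487–511.

von Golitschek, M. (1980). Approximation by incomplete polynomials. *J. Approx. Theory* 28, 155–160.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *J. Amer. Statist. Assoc.* 103, 832–842.

Imai, K., Jiang, Z. and Malani, A. (2021). Causal inference with interference and noncompliance in two-stage randomized experiments. *J. Amer. Statist. Assoc.* 116, 632–644.

Kang, H. and Imbens, G. (2016). Peer encouragement designs in causal inference with partial interference and identification of local average network effects. arXiv:1609.04464.

Lachance, M., Saff, E. B. and Varga, R. S. (1979). Inequalities for polynomials with a prescribed zero. *Math. Z.* 168, 105–116.

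Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Lorentz, G. G. (1977). Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*, 289–302. Academic Press.

Luo, S., Shuai, K., Zhang, Y., Li, W. and He, Y. (2025). Identification and estimation of causal peer effects using instrumental variables. arXiv:2504.05658.

Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Rev. Econ. Stud.* 60, 531–542.

Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *J. Amer. Statist. Assoc.* 118, 1953–1967.

Michael, H., Cui, Y., Lorch, S. A. and Tchetgen Tchetgen, E. J. (2024). Instrumental variable estimation of marginal structural mean models for time-varying treatment. *J. Amer. Statist. Assoc.* 119, 1240–1251.

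Nibbering, D. and Oosterveen, M. (2025). Policy-relevant causal effect estimation using instrumental variables with interference. arXiv:2509.12538.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Saff, E. B. and Varga, R. S. (1978). Uniform approximation by incomplete polynomials. *Internat. J. Math. Math. Sci.* 1, 407–420.

Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociol. Methods Res.* 40, 211–239.

Small, D. S., Tan, Z., Ramsahai, R. R., Lorch, S. A. and Brookhart, M. A. (2017). Instrumental variable estimation with a stochastic monotonicity assumption. *Statist. Sci.* 32, 561–579.

Szehr, O. and Zarouf, R. (2020). $l_p$-norms of Fourier coefficients of powers of a Blaschke factor. *J. Anal. Math.* 140, 1–30.

Vazquez-Bare, G. (2023). Causal spillover effects using instrumental variables. *J. Amer. Statist. Assoc.* 118, 1911–1922.

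Wang, L. and Tchetgen Tchetgen, E. J. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *J. R. Stat. Soc. B* 80, 531–550.

Wu, H. (2025). Unobserved heterogeneous spillover effects in instrumental variable models. arXiv:2511.22643.

# Supplementary Material

Throughout, $\|f\|_I$ denotes the supremum of $|f|$ on $I$.

## S1 The proof of Proposition 1

Let $f_j(d_j\mid z_j)=\mathrm{pr}(D_j=d_j\mid Z_j=z_j,U)$. For either value of $d_j$,

$$
\sum_{z_j}(2z_j-1)(2d_j-1)f_j(d_j\mid z_j)=\delta_j(U).
$$

Also, $\bar f_j(d_j)=\frac12\sum_{z_j}f_j(d_j\mid z_j)$ is a probability mass function. Summing over $z$ gives

$$
E(q_S\mid U)=\prod_{j\in S}\xi_j\ \sum_{d_{S^c}}\ \prod_{j\notin S}\bar f_j(d_j)\sum_{d_S:\,|d_S|=k-|d_{S^c}|}\binom{|S|}{|d_S|}^{-1}.
$$

Suppose $|S|\ge\kappa$. Then $|d_{S^c}|\le m-\kappa\le k\le|S|$, so $0\le k-|d_{S^c}|\le|S|$ and the innermost sum equals 1. Hence $E(q_S\mid U)=\prod_{j\in S}\xi_j$, and $E(q_g\mid U)=g^*(\xi)$.

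By Assumption 1(c),

$$
E\{q_g\,\mathbb I(D=d)(Y-\tfrac12)\mid U\}=E\{q_g\,\mathbb I(D=d)\mid U\}\,E\{Y(d)-\tfrac12\mid U\}.
$$

In $\mathcal M_{\rm str}$ the second factor is the same for all $d$ with $|d|=k$, and we sum over these $d$. In $\mathcal M_{\rm exc}$, both $\pi(z)q_g(z,d)$ and $\mathrm{pr}(D=d\mid Z=z,U)$ are invariant under simultaneous permutation of $z$ and $d$. The first factor is then the same for all such $d$, so it equals $g^*(\xi)/\binom mk$. Taking expectations completes the proof. ∎

The last argument applies to any weight $q$ that is supported on $\{|D|=k\}$ and has $\pi q$ permutation invariant. In both submodels it gives

$$
|E\hat\theta(q)-\bar\theta_k|\le\tfrac12\,E\,|1-E(q\mid U)|.
\tag{S1}
$$

## S2 The proof of Theorem 1

**Formula (2).** The function $1-g^*$ is affine in each coordinate, so its modulus is largest at a vertex of the cube. Consider a vertex whose coordinates equal $1/\Gamma$ on a set $T$ of size $i$ and 1 elsewhere. For $g=x^j$ and a uniformly random set $S$ of size $j$, the value of $g^*$ there is

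$$
\Gamma^{-i}E\,\Gamma^{|T\setminus S|}=\Gamma^{-i}\sum_{r=0}^{m-j}(\Gamma-1)^r\binom ir\binom{m-j}r\Big/\binom mr.
$$

The sum is a polynomial in $i$ of degree exactly $m-j$. For $j=\kappa,\dots,m$, these polynomials span all polynomials of degree at most $m-\kappa$. This proves (2).

**Upper bounds in the submodels.** Let $g$ attain $A=A_\bullet(\kappa,m)$. Then

$$
\big|\theta(d)-\tfrac12-E[g^*(\xi)\{Y(d)-\tfrac12\}]\big|\le A/2.
$$

The expectation is identified by Proposition 1, so $W_\bullet(d)\le A$.

**Lower bounds in the submodels.** These follow by taking $v_d=\pm1$ in the next lemma.

**Lemma S1.** *Let $\kappa$ be any integer in $[1,m]$, and let $A=A_\bullet(\kappa,m)$. Choose $v_d\in[-1,1]$ for $|d|\ge\kappa$, depending only on $|d|$ if $\bullet=\mathrm{str}$. There is a law in $\mathcal M_\bullet$ with $\theta(d)=(1+v_dA)/2$ for these $d$, whose observed law does not depend on $v$. The same holds for the range $|d|\le m-\kappa$.*

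*Proof.* We may assume $A>0$. Let $\mathcal K$ be the cube $[1/\Gamma,1]^m$ if $\bullet=\mathrm{str}$, and its diagonal if $\bullet=\mathrm{exc}$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $\mathcal K$ with

$$
|\nu|(\mathcal K)=1,\qquad\nu(\mathcal K)=A,\qquad\int g^*\,d\nu=0\quad\text{for all }g\in\mathcal I(\kappa,m).
$$

Average $\nu$ over permutations of the coordinates. This preserves the last two properties and cannot increase the total variation. It cannot decrease it either, because $A=\int(1-g^*)\,d\nu\le A\,|\nu|(\mathcal K)$ for the optimal $g$. By symmetry we now have $\int\prod_{j\in S}u_j\,d\nu(u)=0$ whenever $|S|\ge\kappa$.

Draw $U\sim|\nu|$, and set $p_j(0,U)=0$ and $p_j(1,U)=\bar\delta U_j$. Let $\chi=d\nu/d|\nu|\in\{\pm1\}$, and put $v_d=0$ for $|d|<\kappa$. Given $U$, let $Y(d)$ be Bernoulli with mean $\{1+v_d\chi(U)\}/2$, independently of $(Z,D)$. Then $\theta(d)=(1+v_dA)/2$, and

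$$
\mathrm{pr}(D=d,Y=1\mid Z=z)=\frac12\mathrm{pr}(D=d\mid Z=z)+\frac{v_d}2\int\mathrm{pr}(D=d\mid Z=z,U=u)\,d\nu(u).
$$

The integrand is a linear combination of monomials $\prod_{j\in S}u_j$ with $S\supseteq\{j:d_j=1\}$. The integral therefore vanishes when $|d|\ge\kappa$. Replacing $(Z,D)$ by $(1-Z,1-D)$ preserves all strengths and gives the second assertion. ∎

**The model $\mathcal M_0$.** Consider the weight

$$
\frac{2\,\mathbb I(D=d)}{(\underline\delta^m+\bar\delta^m)\,\pi(Z)}\prod_j(2Z_j-1)(2d_j-1).
$$

Its conditional mean given $U$ is $2\prod_j\delta_j(U)/(\underline\delta^m+\bar\delta^m)$, which is within $(\Gamma^m-1)/(\Gamma^m+1)$ of 1. The upper bound follows as above.

For the lower bound, let $U\in\{\underline\delta,\bar\delta\}$. Let $(p_j(0,U),p_j(1,U))$ equal $(0,U)$ if $d_j=1$ and $(1-U,1)$ if $d_j=0$. Then $\mathrm{pr}(D=d\mid Z=z,U)=\mathbb I(z=d)\,U^m$. This is annihilated by the measure $\nu$ with mass $\Gamma^m/(\Gamma^m+1)$ at $\underline\delta$ and mass $-1/(\Gamma^m+1)$ at $\bar\delta$. The construction in Lemma S1, with $v$ nonzero only at this $d$, completes the proof. ∎

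## S3 The proofs of Theorem 2 and Corollary 1

By Theorem 1, it suffices to prove the assertions for $A_\bullet(\kappa,m)$. We do so for every sequence with $\kappa/m\to a\in(0,1]$.

### S3.1 Preliminaries

For $0<s<1$, the function $t=\{(s^2-x)/(1-x)\}^{1/2}$ maps the complement of $[s^2,1]$ in the Riemann sphere conformally onto the right half-plane. It sends $0$ to $s$ and $\infty$ to $1$. For $0\le a\le1$, put

$$
H_{a,s}(x)=\log\left|\frac{1+t}{1-t}\right|-a\log\left|\frac{s+t}{s-t}\right|,
$$

and extend this continuously by 0 to $[s^2,1]$. The two logarithms are the Green functions with poles at $\infty$ and $0$. For $0<x<s^2$ we have $0<t<s$ and $H_{a,s}(x)=2\phi_{a,s}(t)$. Since $\operatorname{artanh}$ is strictly convex on $[0,1)$ and vanishes at 0,

$$
H_{s,s}(x)<0\qquad(0<x<s^2).
\tag{S2}
$$

The next lemma is standard potential theory (Saff and Totik, 1997).

**Lemma S2.** *(a) If $g\in\mathcal I(j,N)$ and $j\ge aN$, then $|g(x)|\le\|g\|_{[s^2,1]}\exp\{NH_{a,s}(x)\}$ for all complex $x\ne0$.*

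*(b) Let $0<a\le s$ and $j_N/N\to a$. There are $\Omega_N\in\mathcal I(j_N,N)$ such that $N^{-1}\log|\Omega_N|\to H_{a,s}$ locally uniformly off $\{0\}\cup[s^2,1]$. Moreover, for every compact set $I$ not containing 0,*

$$
\limsup_N N^{-1}\log\|\Omega_N\|_I\le\max_IH_{a,s}.
$$

*Proof.* (a) The function $\log|g|-NH_{a,s}$ is subharmonic off $[s^2,1]\cup\{0,\infty\}$ and bounded above near $0$ and $\infty$. Apply the maximum principle.

(b) Let $\omega_\infty$ and $\omega_0$ be the harmonic measures on $[s^2,1]$ seen from $\infty$ and $0$. On the line $t=\mathrm iy$ they correspond to the densities $1/\{\pi(1+y^2)\}$ and $s/\{\pi(s^2+y^2)\}$. Since $a\le s$, the measure $\sigma=\omega_\infty-a\omega_0$ is nonnegative, with mass $1-a$. The representation of Green functions by harmonic measure gives

$$
H_{a,s}(x)=a\log|x|+\int\log|x-y|\,d\sigma(y)+C_0
$$

for a constant $C_0$. Take $\Omega_N(x)=e^{NC_0}x^{j_N}\prod_{i=1}^{N-j_N}(x-y_i)$, where the $y_i$ are equally spaced quantiles of $\sigma/(1-a)$.

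The first claim follows from weak convergence of $N^{-1}\sum_i\delta_{y_i}$ to $\sigma$, where $\delta_y$ denotes a point mass. Upper semicontinuity of the logarithmic kernel gives $\limsup N^{-1}\log|\Omega_N(x_N)|\le H_{a,s}(x)$ whenever $x_N\to x\ne0$, also along subsequences. The second claim follows by compactness. ∎

### S3.2 Exchangeable take-up

Here $s=\Gamma^{-1/2}$ and $A=A_{\rm exc}(\kappa,m)$.

**The case $a>s$.** Fix $a'\in(s,a)$. The optimal $g$ satisfies $\|g\|_{[s^2,1]}\le2$, because $A\le1$. For large $m$, Lemma S2(a) on the interval $[a'^2,1]$ gives $|g(s^2)|\le2\exp\{mH_{a',a'}(s^2)\}$. This is exponentially small by (S2), and $A\ge1-|g(s^2)|$.

**Upper bound for $a<s$.** We have $\phi_{a,s}'(0)=1-a/s>0$, and the only critical point in $(0,s)$ is $\tau=\{(s^2-as)/(1-as)\}^{1/2}$. Hence $\gamma_{\rm exc}=2\max_{[0,s)}\phi_{a,s}>0$.

Let $\mathcal C$ be the curve in the $x$-plane whose image in the $t$-plane is the circle with diameter $[\tau,1/\tau]$. That circle encloses $s$ and $1$, so $\mathcal C$ surrounds $[s^2,1]$ and leaves $0$ outside. On the circle, $|(1+t)/(1-t)|=(1+\tau)/(1-\tau)$. Also $|(s+t)/(s-t)|\le(s+\tau)/(s-\tau)$ there, since this inequality fails only inside the smaller disc with diameter $[\tau,s^2/\tau]$. Therefore $H_{a,s}\ge\gamma_{\rm exc}$ on $\mathcal C$.

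Take $\Omega=x^\kappa P\in\mathcal I(\kappa,m)$ from Lemma S2(b), and define

$$
g(x)=\frac{x^\kappa}{2\pi\mathrm i}\oint_{\mathcal C}\frac{P(w)-P(x)}{w-x}\,\frac{dw}{\Omega(w)}.
$$

Then $g\in\mathcal I(\kappa,m)$, its coefficients being real by conjugate symmetry. For $x\in[s^2,1]$, Cauchy's formula applied to $w^{-\kappa}$ gives

$$
1-g(x)=\frac{\Omega(x)}{2\pi\mathrm i}\oint_{\mathcal C}\frac{dw}{\Omega(w)(w-x)}.
$$

By Lemma S2(b), $A\le\exp\{-m\gamma_{\rm exc}+o(m)\}$.

**Lower bound for $a<s$.** Let $r=(1-s)/(1+s)$. The map $x(\zeta)=(1-r\zeta)(1-r/\zeta)/(1+r)^2$ sends the unit circle onto $[s^2,1]$. Put

$$
B(\zeta)=\left(\frac{\zeta-r}{1-r\zeta}\right)^\kappa=\sum_{j\ge0}\beta_j\zeta^j.
$$

These coefficients are studied in detail by Szehr and Zarouf (2020). We need only a tail estimate, derived below.

For $j>m$ and $g\in\mathcal I(\kappa,m)$, the function $\zeta^jg\{x(\zeta)\}/B(\zeta)$ is analytic on the closed unit disc and vanishes at 0. Its mean over the unit circle is thus zero. As $1/B=\bar B$ on the circle, $\beta_j$ equals the mean of $\zeta^j[1-g\{x(\zeta)\}]\bar B(\zeta)$. Bessel's inequality, applied with the optimal $g$, yields

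$$
A^2\ge\sum_{j>m}\beta_j^2=\mathrm{pr}(J>m),
$$

where $J$ is a random variable with $\mathrm{pr}(J=j)=\beta_j^2$.

For $v=2\operatorname{artanh}t$ with $0<t<s$, Parseval's identity shows that $Ee^{2vJ}$ is the mean of $|B|^2$ on $|\zeta|=e^v$. The maximum of $|B|$ on this circle is at $\zeta=e^v$. Since $L^p$ norms converge to the supremum norm,

$$
\frac1{2m}\log Ee^{2vJ}\to\Lambda(v):=a\log\frac{e^v-r}{1-re^v}=2a\operatorname{artanh}(t/s).
$$

The derivative $\Lambda'(v)=as(1-t^2)/(s^2-t^2)$ is strictly increasing and equals 1 at $v_*=2\operatorname{artanh}\tau$. Fix $v>v_*$ in this range. Under the law of $J$ tilted by $e^{2vJ}$, Chernoff's inequality and differentiability of $\Lambda$ give $J/m\to\Lambda'(v)>1$ in probability. Undoing the tilt,

$$
\liminf_m\frac1{2m}\log\mathrm{pr}(J>m)\ge\Lambda(v)-v\Lambda'(v).
$$

As $v\downarrow v_*$, the right side tends to $\Lambda(v_*)-v_*=-\gamma_{\rm exc}$. Thus $A\ge\exp\{-m\gamma_{\rm exc}-o(m)\}$.

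### S3.3 Stratified interference

Put $\lambda=1/\Gamma$, $\ell=m-\kappa+1$ and $A=A_{\rm str}(\kappa,m)$. Then $\ell/m\to b$ and $h=(1-\lambda)/(1+\lambda)$. The condition $a<a_{\rm str}$ is equivalent to $b>h$.

A vector $(v_0,\dots,v_m)$ annihilates all sequences $\lambda^iQ(i)$ with $\deg Q<\ell$ exactly when $V(z)=\sum_iv_iz^i$ is divisible by $(z-\lambda)^\ell$. Duality in (2) therefore gives

$$
A=\max\Big\{|V(1)|\Big/\sum_i|v_i|\ :\ V\ne0\text{ real},\ \deg V\le m,\ (z-\lambda)^\ell\text{ divides }V\Big\}.
\tag{S3}
$$

We transfer this problem from the circle to an interval, in the manner of Lachance et al. (1979). Let

$$
x(z)=\frac{(z-\lambda)(1-\lambda z)}{z(1+\lambda)^2}.
$$

On the unit circle, $x(z)=|z-\lambda|^2/(1+\lambda)^2$. It ranges over $[h^2,1]$, and $x(1)=h^2$.

**Upper bound for $b>h$.** Write $V=(z-\lambda)^\ell V_1$, normalized so that $\sum_i|v_i|=1$. On the circle, $|V_1|^2$ is a polynomial of degree at most $m-\ell$ in $\operatorname{Re}z$, and hence in $x(z)$. So $|V(z)|^2=g\{x(z)\}$ for some $g\in\mathcal I(\ell,m)$ with $\|g\|_{[h^2,1]}\le1$.

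For $b'\in(h,b)$ and large $m$, Lemma S2(a) gives $A^2\le\exp\{mH_{b',b'}(h^2)\}$. Now let $b'\uparrow b$. The exponent tends to $H_{b,b}(h^2)=-2\gamma_{\rm str}$, which is negative by (S2).

**Lower bound for $b>h$.** Let $N=\lfloor m/2\rfloor$ and $j=\lceil\ell/2\rceil$. Take $\Omega\in\mathcal I(j,N)$ from Lemma S2(b), with both parameters equal to $b$. Then

$$
V(z)=z^N\,\Omega\{x(z)\}\left(\frac{z-\lambda}{1-\lambda z}\right)^j
$$

is a real polynomial of degree at most $2N$ that is divisible by $(z-\lambda)^{2j}$. It is thus admissible in (S3), and $|V|=|\Omega\{x(z)\}|$ on the circle. Since $H_{b,b}\le0$ on $[h^2,1]$, the Cauchy–Schwarz inequality and Lemma S2(b) give

$$
\sum_i|v_i|\le\sqrt{m+1}\,\|\Omega\|_{[h^2,1]}\le e^{o(m)},\qquad|V(1)|=|\Omega(h^2)|=e^{-m\gamma_{\rm str}+o(m)}.
$$

Hence $A\ge\exp\{-m\gamma_{\rm str}-o(m)\}$.

**The case $b<h$.** Let $Q$ attain the minimum in (2), and put $f_i=\lambda^iQ(i)$ for all $i\ge0$. Then $|f_i|\le2$ for $i\le m$. The generating function is $F(z)=\sum_if_iz^i=P(z)/(1-\lambda z)^\ell$ for a polynomial $P$ of degree less than $\ell$. Factor it as

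$$
F(z)=\left(\frac{z-\lambda}{1-\lambda z}\right)^\ell G(z),\qquad G(z)=\frac{P(z)}{(z-\lambda)^\ell}.
$$

The function $G$ is analytic on $|z|\ge1$, including at $\infty$. Its mean square on $|z|=\rho>1$ is therefore at most its mean square on $|z|=1$, which is $\sum_if_i^2$. For $1<\rho<\Gamma$, Parseval's identity gives

$$
\sum_{i\ge m}f_i^2\le\rho^{-2m}\sum_{i\ge0}f_i^2\rho^{2i}\le\varepsilon_m\sum_{i\ge0}f_i^2,
\qquad
\varepsilon_m=\rho^{-2m}\left(\frac{\rho-\lambda}{1-\lambda\rho}\right)^{2\ell}.
$$

The derivative of $\log\{(\rho-\lambda)/(1-\lambda\rho)\}$ at $\rho=1$ is $1/h$. Since $b<h$, we can fix $\rho$ close to 1 so that $\varepsilon_m$ is exponentially small. Because $\sum_{i<m}f_i^2\le4m$, we obtain $f_m^2\le4m\varepsilon_m/(1-\varepsilon_m)$. Finally, $A\ge1-|f_m|$. This proves Theorem 2. ∎

### S3.4 Corollary 1

The quantity $A_\bullet(\kappa,m)$ is nondecreasing in $\kappa$. If the window in (a) is nonempty, apply Theorem 1 and the bounds above with $\kappa=\lfloor(a_\bullet-\epsilon)m\rfloor$. For (b), apply the bounds above and Lemma S1 with $\kappa=\lceil(a_\bullet+\epsilon)m\rceil$. ∎

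## S4 The proof of Theorem 3

Write $X=\delta(U)/\bar\delta$ and $k=|d|$. The condition $p_j(0,U)=0$ is determined by the observed law, so it holds under every observationally equivalent law. Then $\mathrm{pr}(D=d\mid Z=z,U)$ equals $(\bar\delta X)^k(1-\bar\delta X)^{|z|-k}$ if $z\ge d$ coordinatewise, and 0 otherwise. These functions of $X$ span $\mathcal I(k,m)$. Hence $Eg(X)$ and $E\{g(X)Y(d)\}$ are identified for all $g\in\mathcal I(k,m)$.

**Outer bounds.** We use the following theorem of Saff and Varga (1978) and von Golitschek (1980); see also Saff and Totik (1997, Chapter VI). If $0<\alpha'<1$ and $f\in C[0,1]$ vanishes on $[0,\alpha'^2]$, then the uniform distance on $[0,1]$ from $f$ to $\mathcal I(\lceil\alpha'm\rceil,m)$ tends to zero.

Take $\alpha'>\alpha$ and such an $f$ with $0\le f\le1$. Then $Ef(X)$ and $E\{f(X)Y(d)\}$ are identified up to $o(1)$, uniformly over laws. Every value of $\theta(d)$ compatible with the observed law thus lies between

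$$
E\{f(X)Y(d)\}-o(1)\quad\text{and}\quad E\{f(X)Y(d)\}+E\{1-f(X)\}+o(1),
$$

with expectations taken under the true law. We can choose $\alpha'$ and $f$ so that $E|f(X)-\mathbb I(X>\alpha^2)|$ is arbitrarily small. This gives the outer bounds.

**Sharpness.** Let $\mu(X)=E\{Y(d)\mid X\}$. Suppose $0\le\mu'\le1$ and $E[\{\mu'(X)-\mu(X)\}g(X)]=0$ for all $g\in\mathcal I(k,m)$. Take $X$ as the confounder, give $Y(d)$ the conditional mean $\mu'$, and keep the conditional means of the other potential outcomes given $X$. This law is observationally equivalent to the true one.

The set $\{0\le\mu'\le1\}$ is convex and weakly compact in $L^2$. By the minimax theorem, the largest value of $E\mu'$ under these constraints is

$$
\inf_gE\{\mu g+(1-g)_+\}=E\mu+\inf_gE\{(1-\mu)(1-g)_++\mu(g-1)_+\}.
\tag{S4}
$$

Let $g_m$ come within $1/m$ of the infimum. Comparison with $g=0$ shows that $\eta E|1-g_m(X)|\le2$, so $\mathrm{pr}\{|g_m(X)|>m\}\to0$. The density of $X$ is fixed and positive almost everywhere. Hence the Lebesgue measure $\epsilon_m$ of $\{x\in[0,1]:|g_m(x)|>m\}$ tends to zero. The Remez inequality, with $T_m$ the Chebyshev polynomial, gives

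$$
\|g_m\|_{[0,1]}\le m\,T_m\left(\frac{1+\epsilon_m}{1-\epsilon_m}\right)=e^{o(m)}.
$$

Apply Lemma S2(a) with both parameters equal to any $\alpha''\in(0,\alpha)$. By (S2), $g_m(x)\to0$ for every $x\in(0,\alpha^2)$. Bounded convergence, applied to $\min\{1,(1-g_m)_+\}$, shows that (S4) is at least

$$
E\mu+E\{(1-\mu)\mathbb I(X\le\alpha^2)\}-o(1)=L_m+\mathrm{pr}(X\le\alpha^2)-o(1).
$$

Replacing $Y$ by $1-Y$ gives sharpness of the lower endpoint. ∎

## S5 The proof of Theorem 4

**Inequality (3) and part (c).** Lemma S1 gives two observationally equivalent laws whose values of $\bar\theta_k$ differ by $W_\bullet$. Hence $R_\bullet\ge W_\bullet^2/4$. Together with Theorem 2(b), this proves (c).

For the upper bound, take $\pi\equiv2^{-m}$ and an optimal $g$. By (S1), the bias of $\hat\theta(q_g)$ is at most $W_\bullet/2$. Under this design, $|q_g|\le(2/\bar\delta)^m\sum_i|g_i|$. In both submodels $\|g\|_{[1/\Gamma,1]}\le2$. Lemma S2(a) with $a=0$, followed by Cauchy's estimate on the unit circle, gives $|g_i|\le2K_1^m$ for a constant $K_1=K_1(\Gamma)$. So $q_g^2\le K^m$ for a suitable $K$, and (3) follows.

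**Part (b).** The upper bound follows from (3) and Theorem 2(a). For the lower bound, relabel if necessary so that $\alpha=a>\underline\delta$. Take $p_j(0,U)=0$ and $p_j(1,U)=\underline\delta$. For some $c>0$ and large $m$, Hoeffding's inequality gives $\mathrm{pr}(|D|=k)\le e^{-2cm}$ under every design.

Consider two laws that differ only in that $Y(d)\equiv0$ or $Y(d)\equiv1$ for $|d|=k$. Their $n$-sample distributions are within total variation distance $ne^{-2cm}$. Hence $R_\bullet\ge(1-ne^{-2cm})/4$.

**Upper bound in part (a).** Condition on $U$. Since $\delta_j\ge0$, we may realize the law of $D$ given $Z$ through independent pairs $D_j(0)\le D_j(1)$ with means $p_j(0,U)$ and $p_j(1,U)$. Order the members uniformly at random as $j_1,\dots,j_m$. Let $M_i$ be the number treated when exactly the first $i$ members are encouraged.

The sequence $M_0,\dots,M_m$ has increments in $\{0,1\}$. Hence $\{i:M_i=k\}$ is an interval, and

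$$
\mathbb I(M_0\le k\le M_m)=\sum_{i=0}^m\mathbb I(M_i=k)-\sum_{i=1}^m\mathbb I(M_{i-1}=M_i=k).
$$

The $i$th increment vanishes exactly when $D_{j_i}(0)=1$ or $D_{j_i}(1)=0$, and these events are disjoint. Thus

$$
\mathbb I(M_{i-1}=M_i=k)=\mathbb I(M_{i-1}=k)D_{j_i}(0)+\mathbb I(M_i=k)\{1-D_{j_i}(1)\}.
$$

With the conventions $D_{j_0}(1)=1$ and $D_{j_{m+1}}(0)=0$, we obtain

$$
\mathbb I(M_0\le k\le M_m)=\sum_{i=0}^m\mathbb I(M_i=k)\{D_{j_i}(1)-D_{j_{i+1}}(0)\}.
$$

Given the pairs and the set of the first $i$ members, $j_i$ is uniform on that set and $j_{i+1}$ is uniform on its complement. Taking expectations therefore gives

$$
E(q^\circ\mid U)=\mathrm{pr}(M_0\le k\le M_m\mid U).
$$

We have $p_j(0,U)\le1-\underline\delta<\alpha<\underline\delta\le p_j(1,U)$. By Hoeffding's inequality and (S1), the bias is exponentially small.

For the variance, $|\bar D_1-\bar D_0|\le1$ gives $E(q^\circ)^2\le(m+1)\,E\,\#\{i:M_i=k\}$. Let $L$ be the number of members with $D_j(0)<D_j(1)$. Their positions in the ordering cut $\{0,\dots,m\}$ into $L+1$ intervals with exchangeable lengths. Given the pairs, $\{i:M_i=k\}$ is either empty or a specified one of these intervals. Its expected size is thus at most $(m+1)/(L+1)$.

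The count $L$ stochastically dominates a $\mathrm{Binomial}(m,\underline\delta)$ variable, so $E\{(m+1)/(L+1)\}\le1/\underline\delta$. The variance of $\hat\theta(q^\circ)$ is therefore at most $(m+1)/(4n\underline\delta)$.

**Lower bound in part (a).** Let $U$ be uniform on $[0,1-\underline\delta]$, and let $p_j(z_j,U)=U+\underline\delta z_j$. For every $z$,

$$
\frac{\partial}{\partial u}\mathrm{pr}(|D|>k\mid z,u)=\sum_j\mathrm{pr}(|D|-D_j=k\mid z,u)\ge(m-k)\,\mathrm{pr}(|D|=k\mid z,u).
$$

Integrating over $u$ gives $\mathrm{pr}(|D|=k)\le1/\{(1-\underline\delta)(m-k)\}=O(1/m)$ under every design.

Let $Y(d)$ be Bernoulli and independent of $(U,Z,D)$, with mean $1/2\pm\epsilon$ if $|d|=k$ and mean $1/2$ otherwise. Both laws lie in both submodels. For $\epsilon\le1/4$, the Kullback–Leibler divergence between their $n$-sample distributions is $O(n\epsilon^2/m)$. Take $\epsilon^2$ to be a small multiple of $\min(1,m/n)$ and apply Le Cam's two-point bound. ∎

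## S6 The proof of Theorem 5

(a) Condition on $U$. The pairs $(Z_j,D_j)$ are then independent, and in particular $D_i$ is independent of $(Z_{N_i},D_{N_i})$. The weight $q_g$ vanishes unless exactly $k$ neighbours are treated. By Proposition 1, the $i$th summand has conditional mean

$$
g^*(\xi_{N_i})\,[E\{y_i(D_i,k,U)\mid U\}-\tfrac12].
$$

The conditional bias is therefore at most $A_{\rm str}(\kappa,m)/2$.

The $i$th summand depends only on the units in $N_i\cup\{i\}$, and each such set meets at most $(m+1)^2$ of these sets. By the bound $q_g^2\le K^m$ from Section S5, the conditional variance is at most $(m+1)^2K^m/n$. The bias tends to zero by Theorem 2(a), and the variance does so because $m=o(\log n)$.

(b) Relabel if necessary so that $k=\kappa$. Take the graph to be a disjoint union of complete bipartite graphs with $m$ units on each side. For each side, independently draw a vector from $|\nu|$ and define take-up as in the proof of Lemma S1 for $\mathcal M_{\rm str}$.

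Fix $v\in\{\pm1\}$. If the side opposite unit $i$ has drawn $u$, let $y_i=\{1+v\chi(u)\}/2$ when exactly $k$ neighbours are treated, and let $y_i=0$ otherwise. The data split into independent blocks, each consisting of the instruments and treatments on one side and the common outcome on the other. By the calculation in Lemma S1, the law of each block is the same for $v=1$ and $v=-1$.

However, $\vartheta_k\in[0,1]$ has mean $\{1+vA_{\rm str}(\kappa,m)\}/2$. By Theorem 2(b), it tends in probability to 1 when $v=1$ and to 0 when $v=-1$. No estimator is consistent under both laws. ∎
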